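# An Alexandrov theorem at kinks: second-order epi-derivatives across the relative interior of the subdifferential

Claude

*Autonomous unpublished manuscript*

At a kink, the second-order behaviour of a function is described by a family of epi-derivatives indexed by its subgradients. We study this family for an arbitrary proper lower-semicontinuous function on $\mathbb R^n$. Outside a set of points carrying an $\mathcal H^n$-null part of the graph of the proximal subdifferential, the epi-derivative exists at every relative interior subgradient, is a quadratic form on one fixed subspace, and depends affinely on the subgradient. With the same qualifications, the curvature of any closed set comes from a vector-valued second fundamental form, and the pseudo-inverse Hessian of any convex function is affine along its faces.

## 1. Mathematical Background

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower-semicontinuous. We write $y\in\partial f(x)$ if $f(x)$ is finite and, for some $c$,
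$$f(x')\ge f(x)+\langle y,x'-x\rangle-c|x'-x|^2\quad\text{for all }x'\text{ near }x .$$
The convex set $\partial f(x)$ is the proximal subdifferential. On the class $\Gamma_0(\mathbb R^n)$ of proper lower-semicontinuous convex functions it is the usual subdifferential. For $y\in\partial f(x)$ put
$$\delta_t^2f[x,y;h]:=2t^{-2}\,[f(x+th)-f(x)-t\langle y,h\rangle].$$
The epigraphical limit of these functions as $t\to0^+$, when it exists, is the second-order epi-derivative $f''[x,y;\cdot]$.

We denote by $\psi_C$ the indicator function of a set $C$, by $|C|$ its Lebesgue measure, and by $\operatorname{ri}C$ its relative interior. Further, $B$ is the closed unit ball, $\mathcal H^n$ is Hausdorff measure, and $H^\dagger$ is the Moore–Penrose inverse of a matrix $H$.

For convex $f$, the second-order subdifferential $\partial^2f[x,y]$ is the closed convex set with support function $f''[x,y;\cdot]^{1/2}$. The same construction for $\psi_{\operatorname{epi}f}$, at $(x,f(x))$ and relative to $(y,-1)$, gives the set $N^2[f;x,y]$ of second-order normal vectors. Seeger [21, Theorems 2.1 and 3.2] proved that, if $f$ is continuous at $x$, the two sets exist simultaneously and
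$$N^2[f;x,y]=\{(z,\gamma):z+\gamma y\in\partial^2f[x,y]\}.\tag{1.1}$$

Results of this kind treat one subgradient at a time. Our question is how the objects attached to different subgradients at the same point fit together.

There is a classical model. Let $f$ be a maximum of finitely many $C^2$ functions whose active gradients at $x$ are affinely independent. For $y\in\operatorname{ri}\partial f(x)$, the function $f''[x,y;\cdot]$ is then the Hessian of a Lagrangian restricted to a subspace, and the multipliers are affine functions of $y$. The next definition records this structure.

**Definition 1.1.** Let $Y\subset\partial f(x)$ be nonempty and convex. We say that $f$ has an *affine Hessian at $x$ over $Y$* if there are a subspace $L$, and an affine map $A$ from $\operatorname{aff}Y$ to the symmetric matrices with range in $L$, such that for every $y\in Y$ the epi-derivative exists and
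$$f''[x,y;h]=\langle A(y)h,h\rangle+\psi_L(h)\quad\text{for all }h\in\mathbb R^n.\tag{1.2}$$
If this holds with $Y=\operatorname{ri}\partial f(x)$, we call $x$ an *Alexandrov point* of $f$.

**Definition 1.2.** A set $\Xi\subset\mathbb R^n$ is *$f$-negligible* if
$$\mathcal H^n\big(\{(x,y):x\in\Xi,\ y\in\partial f(x)\}\big)=0 .$$

**Theorem 1.1.** *Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower-semicontinuous. The points of $\operatorname{dom}\partial f$ which are not Alexandrov points form an $f$-negligible set.*

In particular, for almost every $y$, every local minimiser of $f-\langle y,\cdot\rangle$ in $\operatorname{dom}f$ is an Alexandrov point.

The closest earlier results are as follows.

- Alexandrov's theorem [2], as extended by Mignot [15] and Rockafellar [17], gives a convex function a quadratic form on a subspace at almost every pair $(x,y)$ of the graph of $\partial f$. For sets, the counterparts are the generalised principal curvatures of Zähle [22] and of Hug, Last and Weil [10]. These results do not relate different subgradients or normals.
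- The general relation known is concavity in $y$ [19, Proposition 13.5]. It can be strict even when all the forms exist (Example 4.1).
- The set where $\dim\partial f(x)=k$ is $C^2$-rectifiable of dimension $n-k$; see Alberti [1] for convex functions and Menne and Santilli [13] for closed sets. Santilli [20] identified the curvature of a closed set on such a stratum with that of $C^2$ manifolds, outside an $\mathcal H^{n-k}$-null set. However, that null set may carry almost all the subgradients (Example 4.3).
- For semialgebraic functions, generic minimisers lie on a smooth active manifold [5], which supplies a Lagrangian.

Theorem 1.1 requires no active manifold, and it covers the singular part that the stratumwise results discard. To our knowledge it is new already for finite convex functions.

We shall use three standard facts.

**(F1)** Let $f\in\Gamma_0(\mathbb R^n)$, $g=f^*$ and $y\in\partial f(x)$. Then $\frac12f''[x,y;\cdot]$ and $\frac12g''[y,x;\cdot]$ exist simultaneously and are conjugate [19, Theorem 13.21]. For a symmetric matrix $H\ge0$ the following are equivalent (see [18] and [19, Theorem 7.17]):

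- $\delta_t^2g[y,x;w]\to\langle Hw,w\rangle$ for every $w$;
- $\emptyset\ne\partial g(y+w)\subset x+Hw+o(|w|)B$ as $w\to0$;
- $f''[x,y;h]=\langle H^\dagger h,h\rangle+\psi_{\operatorname{ran}H}(h)$ for every $h$.

In this case $g$ is called twice differentiable at $y$, and $\nabla^2g(y):=H$.

**(F2)** For a finite convex function $f$ on $\mathbb R^m$, the Monge–Ampère measure $\mu_f(E):=|\partial f(E)|$ is a Radon measure. One has $\mu_{cf}=c^m\mu_f$ for $c>0$, and $\mu_{f+g}\ge\mu_f$ for finite convex $g$ [8, Chapter 2]. Call two finite convex functions $f_1,f_2$ *comparable* if $\Lambda f_1-f_2$ and $\Lambda f_2-f_1$ are convex for some $\Lambda>0$. Comparable functions have the same points of differentiability, and their Monge–Ampère measures are bounded by multiples of each other.

**(F3)** Let $\Gamma_1(\mathbb R^m)$ be the class of finite functions $f$ for which $f-\frac12|\cdot|^2$ is convex. For such $f$, the map $\nabla f^*=(\partial f)^{-1}$ is everywhere defined and $1$-Lipschitz. Hence $\nabla^2f^*$ exists almost everywhere, $0\le\nabla^2f^*\le I$, and $\mu_f$ is the image of Lebesgue measure under $\nabla f^*$. Moreover, $\Xi$ is $f$-negligible exactly when $|\partial f(\Xi)|=0$.

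## 2. On the Second-Order Sum Rule

The main step towards Theorem 1.1 is a sum rule. It holds almost everywhere for a measure that may be singular, so it applies at points where ordinary Hessians do not exist.

**Theorem 2.1.** *Let $f_1,f_2\in\Gamma_1(\mathbb R^m)$ be comparable, and let $f_3=f_1+f_2$. At $\mu_{f_3}$-almost every point $x$ where $f_3$ is differentiable, the three epi-derivatives $f_j''[x,\nabla f_j(x);\cdot]$ exist, are quadratic forms on a common subspace (and $+\infty$ outside it), and satisfy*
$$f_3''[x,\nabla f_3(x);\cdot]=f_1''[x,\nabla f_1(x);\cdot]+f_2''[x,\nabla f_2(x);\cdot].$$

The proof integrates by parts on ellipsoids fitted to the functions, and two lemmas prepare for it. Let $P$ be symmetric positive definite. We say that $(x_0,P)$ is *adapted to $f$ at scale $t$* if
$$f(x_0+h)+f(x_0-h)-2f(x_0)\le t^2\quad\text{for all }h\in16\,tPB .$$
We then write
$$E(r):=x_0+r\,tPB,\qquad \omega:=t^m/\det P .$$

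**Lemma 2.1.** *Let $(x_0,P)$ be adapted to $f\in\Gamma_1(\mathbb R^m)$ at scale $t$. Let $z_0\in\partial f(x_0)$ and $Z=\partial f(E(2))$. Then*
$$|P(z-z_0)|\le t\ \text{ for all }z\in Z,\qquad \mu_f(E(2))\le|B|\,\omega,\tag{2.1}$$
$$\int_Z\operatorname{tr}\big(P^{-1}\nabla^2f^*(z)P^{-1}\big)\,dz\le m2^{m+1}\omega.\tag{2.2}$$

**Proof.** The function $\varphi(h)=f(x_0+h)-f(x_0)-\langle z_0,h\rangle$ is nonnegative, and is at most $t^2$ on $16tPB$. If $z\in\partial f(x_0+a)$ with $a\in2tPB$, then $\langle z-z_0,h\rangle\le\varphi(a+h)\le t^2$ for all $h\in tPB$. This gives (2.1).

Substitute $z=z_0+tP^{-1}\zeta$, so that $dz=\omega\,d\zeta$, and put
$$G(\zeta)=t^{-1}P^{-1}\big(\nabla f^*(z)-x_0\big).$$
The map $G$ is Lipschitz and monotone. The set $Z$ becomes $\{|G|\le2\}\subset B$, and the integrand in (2.2) becomes $\sum_l\partial_lG_l$. On a line parallel to the $l$-th axis, $G_l$ is nondecreasing, so the integral of $\partial_lG_l$ over $\{|G_l|\le2\}$ is at most $4$. Fubini's theorem yields (2.2). ∎

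The next lemma selects ellipsoids that carry substantial measure, nearly all of it on a prescribed set. Its proof uses Macbeath regions, in the manner of the cap coverings of Ewald, Larman and Rogers [6] (see also [9]). The pairing of such regions with dual caps is also used in polytope approximation [3].

**Lemma 2.2.** *Let $f\in\Gamma_1(\mathbb R^m)$, and let $K$ be compact with $\mu_f(K)>0$. There is $\eta>0$ such that, for each $t\in(0,1]$, some pair $(x_0,P)$ with $x_0\in K$ and $P\le I$ is adapted to $f$ at scale $t$ and satisfies*
$$\mu_f(K\cap E(1))\ge\eta\,\omega,\qquad \mu_f(E(2)\setminus K)=o(\omega)\ \text{ as }t\to0^+.\tag{2.3}$$

**Proof.** All constants below are independent of $t$.

*Step 1: a covering of $K$.* Put
$$M(x)=\{h:f(x+h)+f(x-h)-2f(x)\le t^2\}.$$
This is a symmetric convex body contained in $tB$. After subtraction of a supporting affine function at $x$, the values of $f$ on $x+M(x)$ lie in $[0,t^2]$. So if $x'-x$ and $h$ belong to $\frac12M(x)$, the second difference of $f$ at $x'$ with increment $h$ is at most $2t^2$. By convexity in $h$, we get $\frac14M(x)\subset M(x')$.

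If $x'\in x+\frac18M(x)$, it follows that $x\in x'+\frac12M(x')$, and the two points can be exchanged. Thus
$$x'\in x+\tfrac18M(x)\quad\Longrightarrow\quad\tfrac14M(x)\subset M(x')\subset4M(x).\tag{2.4}$$

Let $\kappa=1/(272\sqrt m)$. Choose a maximal family of points $x_i\in K$ for which the sets $x_i+\kappa M_i$ are disjoint, where $M_i=M(x_i)$. The family is finite because $f$ is locally Lipschitz. By John's theorem there are symmetric positive definite matrices $P_i\le I$ with
$$16tP_iB\subset M_i\subset16\sqrt m\,tP_iB .$$
Each pair $(x_i,P_i)$ is adapted. Denote its ellipsoids and weight by $E_i(r)$ and $\omega_i$.

For $x\in K$, the set $x+\kappa M(x)$ meets some $x_i+\kappa M_i$. By (2.4), $M(x)\subset16M_i$, so $x\in x_i+17\kappa M_i\subset E_i(1)$. The sets $E_i(1)$ therefore cover $K$.

For fixed $i$ and $\Lambda\ge1$, the number of indices $j$ satisfying
$$x_j\in x_i+\Lambda M_i,\qquad M_i\subset\Lambda M_j\tag{2.5}$$
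is bounded in terms of $m$ and $\Lambda$. Indeed, the sets $x_j+\kappa\Lambda^{-1}M_i$ are disjoint and lie in $x_i+(\Lambda+1)M_i$. If $E_i(2)$ meets $E_j(2)$, then (2.4) gives (2.5) with $\Lambda=16$. Hence the sets $E_i(2)$ have bounded overlap.

*Step 2: $\sum_i\omega_i$ is bounded.* Put
$$\theta_i(z)=f^*(z)+f(x_i)-\langle x_i,z\rangle\ge0,\qquad D_i=\{\theta_i\le t^2\}.$$
The set $D_i$ is the $t^2$-subdifferential of $f$ at $x_i$. Its support function is
$$h\mapsto\inf_{s>0}\,[f(x_i+sh)-f(x_i)+t^2]/s$$
(see [16, Section 23]). In particular, all the $D_i$ lie in a fixed bounded set.

Let $h$ be a boundary point of $M_i$, and form $\varphi$ at $x_i$ as in Lemma 2.1. Then $\varphi(h)+\varphi(-h)=t^2$, say with $\varphi(h)\ge t^2/2$. This gives $(\varphi(sh)+t^2)/s\ge t^2/2$ for all $s>0$. So the support function of $D_i-D_i$ at $h$ is at least $t^2/2$, which means that $D_i-D_i\supset\frac12t^2M_i^\circ$, where $M_i^\circ$ is the polar set.

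The centroid $b_i$ of $D_i$ satisfies Minkowski's inclusion $b_i-D_i\subset m(D_i-b_i)$. Consequently
$$b_i+2W_i\subset D_i,\qquad\text{where }W_i:=\frac{t^2}{4(m+1)}M_i^\circ .$$

Suppose that $z\in(b_i+W_i)\cap(b_j+W_j)$, and let $w\in W_i$. Then $z\pm w\in D_i$ and $z\in D_j$. The function $\theta_j-\theta_i$ is affine with gradient $x_i-x_j$, so
$$\theta_j(z+w)+\theta_j(z-w)\le4t^2,\qquad 2\langle x_i-x_j,w\rangle\le5t^2 .$$
For $h\in M_j$, Fenchel's inequality at $x_j\pm h$ gives
$$\theta_j(z+w)+\theta_j(z-w)\ge2\langle h,w\rangle-t^2,$$
whence $2\langle h,w\rangle\le5t^2$. By polarity, $x_j-x_i\in\Lambda M_i$ and $M_j\subset\Lambda M_i$, with $\Lambda=10(m+1)$. Exchanging $i$ and $j$ gives the remaining part of (2.5).

The sets $b_i+W_i$ therefore have bounded overlap, and $\sum_i|W_i|$ is bounded. Since $|W_i|$ is at least a dimensional constant times $\omega_i$, the claim follows.

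*Step 3: selection.* Let $\varepsilon_t=t+\mu_f((K+tB)\setminus K)$, which tends to $0$. Since $E_i(2)\subset K+tB$, Steps 1 and 2 give
$$\sum_i\big[\omega_i+\varepsilon_t^{-1}\mu_f(E_i(2)\setminus K)\big]\le C,\qquad\sum_i\mu_f(K\cap E_i(1))\ge\mu_f(K).$$
With $\eta=\mu_f(K)/C$, some index $i$ must satisfy
$$\eta\big[\omega_i+\varepsilon_t^{-1}\mu_f(E_i(2)\setminus K)\big]\le\mu_f(K\cap E_i(1))\le|B|\,\omega_i ,$$
the last inequality coming from (2.1). This proves (2.3). ∎

**Proof of Theorem 2.1.** Write $\mu=\mu_{f_3}$ and $\mu_{f_j}=\rho_j\mu$. By (F2) we may take $0<\rho_j\le1$. By (F3), the matrices
$$H_j(x):=\nabla^2f_j^*(\nabla f_j(x)),\qquad A_j(x):=H_j(x)^\dagger$$
exist at $\mu$-almost every point of differentiability, and they are Borel functions of $x$. At such a point, (F1) gives the three epi-derivatives. By comparability the three quotients $\delta_t^2f_j$ are bounded by multiples of one another. The matrices $H_j(x)$ therefore have a common range $L(x)$. It remains to prove that $A_3=A_1+A_2$ almost everywhere.

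Suppose not. Lusin's theorem gives a compact set $K$ of such points, with $\mu(K)>0$, on which all $\rho_j,H_j,A_j$ are continuous and $A_3\ne A_1+A_2$ everywhere. Apply Lemma 2.2 to $f_3$ and $K$. Let $t\to0$ along a sequence for which the centres $x_0$ converge to some $\bar x\in K$. The ellipsoids $E:=E(2)$ shrink to $\bar x$.

The pairs $(x_0,P)$ are adapted to $f_1$ and $f_2$ as well. So Lemma 2.1 applies to each $f_j$, with $z_j=\nabla f_j(x_0)$ and $Z_j=\partial f_j(E)$. Below, $C$ denotes constants independent of $t$.

Fix $h\in L(\bar x)$ and put $a_j=A_j(\bar x)h$, so that $H_j(\bar x)a_j=h$. Define
$$\bar H=\frac1{\mu(K\cap E)}\int_{K\cap E}H_3\,d\mu,\qquad e=\bar Ha_3 .$$
By continuity, $e\to h$. By (2.2) and (2.3), $\operatorname{tr}(P^{-1}\bar HP^{-1})\le C$. Hence
$$|P^{-1}e|\le\|P^{-1}\bar H^{1/2}\|\,|\bar H^{1/2}a_3|\le C,$$
and (2.1) gives
$$|\langle z-z_j,e\rangle|\le Ct\quad\text{for all }z\in Z_j.\tag{2.6}$$

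Take a smooth function $\chi_0:\mathbb R^m\to[0,1]$, equal to $1$ on $B$ and supported in $2B$. Put $\chi(x)=\chi_0(t^{-1}P^{-1}(x-x_0))$. In integrals with respect to $z$, the gradient $\nabla\chi$ is evaluated at $\nabla f_j^*(z)$. By (2.2),
$$\int_{Z_j}\langle\nabla^2f_j^*\,\nabla\chi,\nabla\chi\rangle\,dz\le C\omega t^{-2}.\tag{2.7}$$

The function $z\mapsto\chi(\nabla f_j^*(z))\langle z-z_j,e\rangle$ is Lipschitz with compact support. Its derivative in the direction $a_j$ therefore has integral zero:
$$\langle a_j,e\rangle\int\chi\rho_j\,d\mu=-\int_{Z_j}\langle z-z_j,e\rangle\,\langle\nabla^2f_j^*\,a_j,\nabla\chi\rangle\,dz.\tag{2.8}$$
By (2.1) and (2.3), the left side equals
$$\rho_j(\bar x)\langle a_j,h\rangle\int_K\chi\,d\mu+o(\omega).$$

On the right side, the points $z\in Z_j$ with $\nabla f_j^*(z)\notin K$ form a set of measure $o(\omega)$. We apply (2.6), (2.7), and the Cauchy–Schwarz inequality for the forms $0\le\nabla^2f_j^*\le I$. The contribution of this set is then at most
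$$Ct\cdot o(\omega)^{1/2}\cdot(\omega t^{-2})^{1/2}=o(\omega).$$
If $\nabla f_j^*(z)=x\in K$, then $z=\nabla f_j(x)$. The rest of the integral is thus
$$\int_{K\cap E}\langle\nabla f_j-z_j,e\rangle\,\langle\rho_jH_ja_j,\nabla\chi\rangle\,d\mu .$$

Because the ranges agree, $\rho_jH_ja_j=H_3v_j$ on $K$, where $v_j:=\rho_jA_3H_ja_j$. The function $v_j$ is continuous on $K$, and $v_j(\bar x)=\rho_j(\bar x)a_3$. By (2.6) and the case $j=3$ of (2.7), replacing $v_j$ by $v_j(\bar x)$ causes an error of at most
$$Ct\cdot o(1)\,\mu(E)^{1/2}\cdot(\omega t^{-2})^{1/2}=o(\omega).$$
After division by $\rho_j(\bar x)$, identity (2.8) becomes
$$\langle A_j(\bar x)h,h\rangle\int_K\chi\,d\mu=-\int_{K\cap E}\langle\nabla f_j-z_j,e\rangle\,\langle H_3a_3,\nabla\chi\rangle\,d\mu+o(\omega).$$

The last integral depends on $j$ only through $\nabla f_j-z_j$. Its value for $j=3$ is therefore the sum of its values for $j=1$ and $j=2$. Since $\int_K\chi\,d\mu\ge\eta\omega$, we obtain
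$$\langle(A_3-A_1-A_2)(\bar x)h,h\rangle=0\quad\text{for all }h\in L(\bar x).$$
All three matrices are symmetric with range $L(\bar x)$, so $A_3=A_1+A_2$ at $\bar x$. This contradicts the choice of $K$. ∎

## 3. On the Dependence on the Subgradient

We now cut the subdifferentials by parallel affine subspaces. Moving the subgradient then amounts to changing the weights in a sum of convex functions, so that Theorem 2.1 applies. Cuts of this kind are familiar from the study of singular points [23]. That null sets pass from one cut to another is known from Caravenna and Daneri [4]; here it will follow from (F2).

Write $\mathbb R^n=\mathbb R^m\times\mathbb R^k$ with $m,k\ge1$, and put $x=(u,v)$, $y=(z,\lambda)$, $\pi(y)=\lambda$.

**Lemma 3.1.** *Let $F\in\Gamma_1(\mathbb R^n)$, and let $S\subset\mathbb R^k$ be a $k$-simplex. Let $X$ be the set of points $x$ such that $\pi$ is injective on $\partial F(x)$ and $S\subset\pi(\partial F(x))$. There is $X'\subset X$ with $|\partial F(X')|=0$ such that, at every $x\in X\setminus X'$, the function $F$ has an affine Hessian over $\partial F(x)\cap\pi^{-1}(\operatorname{int}S)$.*

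**Proof.** *Step 1: the cuts.* Put $g=F^*$ and
$$\phi_\lambda(u)=\min_v\{F(u,v)-\langle\lambda,v\rangle\}.$$
Then $\phi_\lambda\in\Gamma_1(\mathbb R^m)$ and $\phi_\lambda^*=g(\cdot,\lambda)$. The minimiser $v_\lambda(u)$ is unique and continuous in $u$. Moreover,
$$(z,\lambda)\in\partial F(u,v)\iff v=v_\lambda(u)\ \text{ and }\ z\in\partial\phi_\lambda(u).\tag{3.1}$$

Let $\lambda_0,\dots,\lambda_k$ be the vertices of $S$, and $\bar\lambda$ its barycentre. The fibre of $\partial F(x)$ over an interior point of its projection has dimension $\dim\partial F(x)-k$. Therefore $X$ is the graph of $v_{\lambda_0}$ over the Borel set
$$U=\{u:\ v_{\lambda_0}(u)=\dots=v_{\lambda_k}(u),\ \ \phi_{\bar\lambda}\text{ is differentiable at }u\}.$$
For $x=(u,v)\in X$, the set $\partial F(x)$ consists of the points $y_\lambda=(z_\lambda(u),\lambda)$ with $\lambda\in\pi(\partial F(x))$. Here $z_\lambda(u)=\nabla\phi_\lambda(u)$ is affine in $\lambda$.

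For $\lambda\in\operatorname{int}S$, with barycentric coordinates $\beta_j(\lambda)$, define
$$\tilde\phi_\lambda=\sum_{j=0}^k\beta_j(\lambda)\phi_{\lambda_j}.$$
These functions belong to $\Gamma_1(\mathbb R^m)$ and are pairwise comparable. Their Monge–Ampère measures thus have the same null sets, which we simply call null. On $U$ one has $\nabla\tilde\phi_\lambda=z_\lambda$. So a Borel set $U'\subset U$ is null exactly when $|z_\lambda(U')|=0$, for one or equivalently for all $\lambda\in\operatorname{int}S$.

By Fubini's theorem, we can choose $\lambda^*$ so that, for every $\lambda$ in
$$\Omega:=(\lambda^*+\mathbb Q^k)\cap\operatorname{int}S,$$
the function $g$ is twice differentiable at $(z,\lambda)$ for almost all $z$. The Lipschitz maps $\nabla\tilde\phi_\lambda^*$ and $\nabla_zg(\cdot,\lambda)$ agree on $z_\lambda(U)$, so their Jacobians agree almost everywhere on that set. Finally, Theorem 2.1 applies to each sum $\tilde\phi_\lambda+\tilde\phi_{\lambda'}=2\tilde\phi_{(\lambda+\lambda')/2}$.

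As $\Omega$ is countable, there is a Borel null set $U'\subset U$ such that the following hold for all $u\in U\setminus U'$.

- **(a)** For $\lambda\in\Omega$, the matrix $H_\lambda:=\nabla^2g(y_\lambda)$ exists, and its $zz$-block is $\nabla^2\tilde\phi_\lambda^*(z_\lambda(u))$.
- **(b)** The functions $r_\lambda:=\tilde\phi_\lambda''[u,z_\lambda(u);\cdot]$, $\lambda\in\Omega$, have a common domain, and $r_\lambda+r_{\lambda'}=2r_{(\lambda+\lambda')/2}$.

Let $X'$ be the part of $X$ over $U'$.

*Step 2: the affine Hessian.* Fix $x\in X\setminus X'$, and let $V$ be the subspace parallel to $\operatorname{aff}\partial F(x)$. Since $V$ is a graph over $\mathbb R^k$, the space $V^\perp$ is the graph of a linear map $T:\mathbb R^m\to\mathbb R^k$.

Let $\lambda\in\Omega$. The map $\nabla g$ is constant on $\partial F(x)$, so $H_\lambda$ vanishes on $V$. By (F1), $q_\lambda:=F''[x,y_\lambda;\cdot]$ has its domain in $V^\perp$. The conjugate of $h'\mapsto\frac12q_\lambda(h',Th')$ is therefore
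$$\zeta\mapsto\tfrac12\langle H_\lambda(\zeta,0),(\zeta,0)\rangle .$$
By (a) and (F1), it follows that $q_\lambda(h',Th')=r_\lambda(h')$. Now (b) shows that $L:=\operatorname{ran}H_\lambda$ does not depend on $\lambda\in\Omega$, and that
$$H_\lambda^\dagger+H_{\lambda'}^\dagger=2H^\dagger_{(\lambda+\lambda')/2}\qquad(\lambda,\lambda'\in\Omega).\tag{3.2}$$

To reach the other values of $\lambda$, observe that
$$(\lambda,w)\mapsto\delta_t^2g[y_\lambda,x;w]=2t^{-2}\big[g(y_\lambda+tw)+F(x)-\langle x,y_\lambda+tw\rangle\big]$$
is finite and convex on $\operatorname{int}S\times\mathbb R^n$. As $t\to0^+$, these functions converge on the dense subset $\Omega\times\mathbb R^n$. By [16, Theorem 10.8], they converge everywhere to a continuous function. So $H_\lambda$ exists for every $\lambda\in\operatorname{int}S$, is continuous in $\lambda$, and has range in $L$.

If $\lambda$, $\lambda'$ and $2\lambda'-\lambda$ belong to $\Omega$, then (3.2) gives $0\le H_\lambda^\dagger\le2H_{\lambda'}^\dagger$. The matrices $H_\lambda^\dagger$, $\lambda\in\Omega$, are thus bounded near each point of $\operatorname{int}S$. Hence $\operatorname{ran}H_\lambda=L$ throughout $\operatorname{int}S$, and $H_\lambda^\dagger$ is continuous there. By (3.2) it is affine, and (F1) gives (1.2).

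*Step 3: the exceptional set.* The set $\partial F(X')=(\nabla g)^{-1}(X')$ is Borel. Fix any $\lambda\in\mathbb R^k$. By (3.1), the section of this set at height $\lambda$ is $\partial\phi_\lambda(U'')$, where
$$U''=\{u\in U':v_\lambda(u)=v_{\lambda_0}(u)\}.$$
Choose $\varepsilon\in(0,1)$ with $\lambda':=(1-\varepsilon)\bar\lambda+\varepsilon\lambda\in\operatorname{int}S$. On $U''$, the convex function $\phi:=(1-\varepsilon)\phi_{\bar\lambda}+\varepsilon\phi_\lambda$ is differentiable with gradient $z_{\lambda'}$. By (F2),
$$\varepsilon^m|\partial\phi_\lambda(U'')|\le\mu_\phi(U'')=|z_{\lambda'}(U'')|=0 .$$
Every section is null, so $|\partial F(X')|=0$. ∎

**Lemma 3.2.** *Theorem 1.1 holds for every finite convex function $F$.*

**Proof.** Adding $c|\cdot|^2$ to a function replaces $(x,y)$ by $(x,y+2cx)$ and adds $2c|h|^2$ to the second-order quotients. This preserves Alexandrov points and negligible sets. We may thus assume that $F\in\Gamma_1(\mathbb R^n)$, and use (F3).

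Let $k=\dim\partial F(x)$. If $k=0$, then $x$ is an Alexandrov point whenever $F^*$ is twice differentiable at $\nabla F(x)$. This excludes only a negligible set. If $k=n$, then $\nabla^2F^*=0$ on $\operatorname{int}\partial F(x)$, and (1.2) holds with $L=\{0\}$.

For $0<k<n$, discard the sets $X'$ of Lemma 3.1 for all choices of $k$ coordinates and all simplices with rational vertices. Their union is negligible. At a remaining point $x$, some projection onto $k$ coordinates is injective on $\partial F(x)$. Hence $F$ has an affine Hessian over a relative neighbourhood of each point of $\operatorname{ri}\partial F(x)$. By connectedness, the subspaces and the affine maps all coincide. ∎

**Proof of Theorem 1.1.** Consider the countably many triples $\iota=(Q,c,R)$ in which $c,R$ are positive integers and $Q$ is a closed ball, with rational centre and radius, that meets $\operatorname{dom}f$. Put
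$$f_\iota=f+c|\cdot|^2+\psi_Q,\qquad g_\iota=f_\iota^*,\qquad F_\iota=(g_\iota+\psi_{RB})^* .$$
Both $g_\iota$ and $F_\iota$ are finite and convex, and $F_\iota\le f_\iota$.

Let $x$ not be an Alexandrov point of $f$, and let $y^0\in\partial f(x)$. We shall find $\iota$ such that $y^0+2cx\in\partial F_\iota(x)$ and $x$ is not an Alexandrov point of $F_\iota$. By Lemma 3.2, all such pairs $(x,y^0)$ then lie in a countable union of $\mathcal H^n$-null sets, which proves the theorem.

There is an increasing sequence of polytopes in $\partial f(x)$, each containing $y^0$ and spanning $\operatorname{aff}\partial f(x)$, whose relative interiors exhaust $\operatorname{ri}\partial f(x)$. For one of them, say $Y$, the function $f$ has no affine Hessian at $x$ over $\operatorname{ri}Y$.

Using the finitely many vertices of $Y$, choose $\iota$ so that $x\in\operatorname{int}Q$, the set $Y':=Y+2cx$ lies in $\operatorname{int}(RB)$, and
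$$f_\iota(x')\ge f_\iota(x)+\langle p,x'-x\rangle+|x'-x|^2\qquad(x'\in\mathbb R^n,\ p\in Y').\tag{3.3}$$
Then $F_\iota(x)=f_\iota(x)$ and
$$Y'\subset\partial F_\iota(x)\subset\partial f(x)+2cx .$$
These three sets have the same affine hull, so $\operatorname{ri}Y'\subset\operatorname{ri}\partial F_\iota(x)$.

Suppose that $x$ were an Alexandrov point of $F_\iota$, with data $L$ and $A$. Let $p\in\operatorname{ri}Y'$. Near $p$ one has $F_\iota^*=g_\iota$, and (3.3) gives $\delta_t^2g_\iota[p,x;w]\le|w|^2/2$. By (F1), $A(p)$ is positive definite on $L$ and $\nabla^2g_\iota(p)=A(p)^\dagger$.

Given $h\in L$, put $w=A(p)h$, and let $x+th_t$ maximise $\langle p+tw,\cdot\rangle-f_\iota$. This point belongs to $\partial g_\iota(p+tw)$, so $h_t\to h$ by (F1). Moreover,
$$\delta_t^2f_\iota[x,p;h_t]=2\langle w,h_t\rangle-\delta_t^2g_\iota[p,x;w]\ \longrightarrow\ \langle A(p)h,h\rangle .$$
Together with $\delta_t^2f_\iota[x,p;\cdot]\ge\delta_t^2F_\iota[x,p;\cdot]$, this proves that $f_\iota''[x,p;\cdot]$ exists and equals $F_\iota''[x,p;\cdot]$. Subtracting $2c|h|^2$, we find that $f$ has an affine Hessian over $\operatorname{ri}Y$. This is a contradiction. ∎

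## 4. On Second-Order Normal Vectors and Curvature

We begin with the sets studied in [21].

**Corollary 4.1.** *Let $f\in\Gamma_0(\mathbb R^n)$. For every $x\in\operatorname{dom}\partial f$ outside an $f$-negligible set, and every $y\in\operatorname{ri}\partial f(x)$,*
$$\partial^2f[x,y]=A(y)^{1/2}B+L^\perp,$$
*where $L$ is independent of $y$ and $A$ is affine. If $f$ is also continuous at $x$, then*
$$N^2[f;x,y]=\{(z,\gamma):z+\gamma y\in A(y)^{1/2}B+L^\perp\}.$$

**Proof.** The square root of (1.2) is the support function of $A(y)^{1/2}B+L^\perp$. Now apply (1.1). ∎

At such a point, with $k=\dim\partial f(x)$, the whole family over $\operatorname{ri}\partial f(x)$ is therefore determined by its members at any $k+1$ affinely independent relative interior subgradients.

The linear part of $A$ has a geometric meaning. Let $x$ be an Alexandrov point of a proper lower-semicontinuous function $f$. Let $V$ be the subspace parallel to $\operatorname{aff}\partial f(x)$, and $\Pi_V$ the orthogonal projection onto it. Define a symmetric bilinear map $\mathrm{II}_x:L\times L\to V$ by
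$$\langle(A(y)-A(y'))h,h\rangle=-\langle y-y',\mathrm{II}_x(h,h)\rangle .$$

**Proposition 4.1.** *At an Alexandrov point $x$, let $t_i\to0^+$ and $h_i\to h\in L$. If $\delta^2_{t_i}f[x,y;h_i]\to f''[x,y;h]$ for one $y\in\operatorname{ri}\partial f(x)$, then this holds for every such $y$, and*
$$2t_i^{-1}\,\Pi_Vh_i\to\mathrm{II}_x(h,h).$$

**Proof.** For $v\in V$ with $y+v\in\partial f(x)$,
$$\delta_{t_i}^2f[x,y+v;h_i]=\delta_{t_i}^2f[x,y;h_i]-2t_i^{-1}\langle v,h_i\rangle .$$
For small $v$, the lower epi-limit inequality at $y\pm v$ gives
$$\limsup_i\,2t_i^{-1}\langle\pm v,h_i\rangle\le\langle\pm v,\mathrm{II}_x(h,h)\rangle .$$
This proves the second assertion. The first then follows from the same identity. ∎

So the points $x+t_ih_i$ realise the second-order growth for all relative interior subgradients at once, and $\mathrm{II}_x$ is their normal acceleration. This is an infinitesimal form of the "fast track" of $\mathcal{VU}$-theory [12, 14].

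**Corollary 4.2.** *Let $C\subset\mathbb R^n$ be nonempty and closed, with proximal normal cones $N_C(x)$. There is $\Xi\subset C$ such that the pairs $(x,\nu)$ with $x\in\Xi$, $\nu\in N_C(x)$, $|\nu|=1$ form an $\mathcal H^{n-1}$-null set, and the following holds. For each $x\in C\setminus\Xi$ there are a subspace $L$ and a symmetric bilinear map $\mathrm{II}_x:L\times L\to\operatorname{span}N_C(x)$ such that, for all $\nu\in\operatorname{ri}N_C(x)$,*
$$\psi_C''[x,\nu;h]=\begin{cases}-\langle\nu,\mathrm{II}_x(h,h)\rangle&\text{if }h\in L,\\ +\infty&\text{otherwise.}\end{cases}$$

**Proof.** Apply Theorem 1.1 to $\psi_C$. The quotients are positively homogeneous in $\nu$, so the affine map $A$ is linear. By Eilenberg's inequality [7, 2.10.25], almost every section $|\nu|=r$ of the exceptional part of the graph is $\mathcal H^{n-1}$-null. By homogeneity, so is the section $r=1$. ∎

On the conjugate side one obtains, without smoothness assumptions, the Jacobi equation familiar for smooth developable graphs.

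**Corollary 4.3.** *Let $g\in\Gamma_0(\mathbb R^n)$. For almost every $y\in\operatorname{int}\operatorname{dom}g$, the face*
$$Y=\{y':g(y')=g(y)+\langle\nabla g(y),y'-y\rangle\}$$
*has the following properties. The function $g$ is twice differentiable at every point of $\operatorname{ri}Y$, the range of $\nabla^2g$ is constant there, and $y'\mapsto\nabla^2g(y')^\dagger$ is affine on $\operatorname{ri}Y$.*

**Proof.** Let $f=g^*$. For almost every $y$, the function $g$ is twice differentiable at $y$, and $x=\nabla g(y)$ is an Alexandrov point of $f$. One has $Y=\partial f(x)$.

Write $y'\in\operatorname{ri}Y$ as $\tau y+(1-\tau)y''$, with $0<\tau\le1$ and $y''\in Y$. Then $\delta_t^2f[x,y';\cdot]\ge\tau\,\delta_t^2f[x,y;\cdot]$. By (F1), $f''[x,y;h]>0$ for $h\ne0$, so $A(y')$ is positive definite on $L$. Using (F1) again, $\nabla^2g(y')=A(y')^\dagger$. ∎

It is known that $y$ itself lies in $\operatorname{ri}Y$ for almost every $y$ [11, 4].

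The passage to epigraphs in [21] also turns Theorem 1.1 into a calculus rule for Lagrangians with nonsmooth convex data.

**Corollary 4.4.** *Let $f_1,\dots,f_r$ be finite convex functions on $\mathbb R^n$, and put $\ell_s=\sum_js_jf_j$. There is a set $\Xi$, which is $\ell_s$-negligible for every $s\in(0,\infty)^r$, with the following property. For each $x\notin\Xi$ there are a subspace $L$ and a linear matrix-valued map $A$ such that*
$$\ell_s''[x,y;h]=\langle A(y,s)h,h\rangle+\psi_L(h)\qquad\text{for all }s\in(0,\infty)^r,\ y\in\operatorname{ri}\partial\ell_s(x).$$

**Proof.** Put $\Phi=(f_1,\dots,f_r)$ and $C=\{(x,\beta):\Phi(x)\le\beta\}$. The normal cone to $C$ at $\hat x=(x,\Phi(x))$ consists of the pairs $(y,-s)$ with $s\ge0$ and $y\in\partial\ell_s(x)$. Its relative interior consists of the pairs in the statement [16, Theorem 6.8]. Let $\Xi$ be the set of $x$ for which $\hat x$ is not an Alexandrov point of $\psi_C$.

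Let $x\notin\Xi$. We argue as in [21, Lemmas 2.1 and 2.2]. With $d_t(h)=t^{-1}[\Phi(x+th)-\Phi(x)]$, one has
$$\delta_t^2\psi_C[\hat x,(y,-s);(h,\alpha)]=\delta_t^2\ell_s[x,y;h]+2t^{-1}\langle s,\alpha-d_t(h)\rangle$$
if $\alpha\ge d_t(h)$, and the left side is $+\infty$ otherwise. Both terms on the right are nonnegative, and $d_t(h')\to\Phi'(x;h)$ as $(t,h')\to(0^+,h)$. It follows that the domain of the epi-derivative of $\psi_C$ lies in the graph of $\Phi'(x;\cdot)$, and that
$$\ell_s''[x,y;h]=\psi_C''[\hat x,(y,-s);(h,\Phi'(x;h))].$$
That domain is a fixed subspace, so $\Phi'(x;\cdot)$ is linear on its projection $L$. The formula now follows from linearity in the normal, as in Corollary 4.2.

The set $\{(x+y,s):x\in\Xi,\ s>0,\ y\in\partial\ell_s(x)\}$ is a linear image of an $\mathcal H^{n+r}$-null set. Put $F_s=\ell_s+\frac12|\cdot|^2$. By Fubini's theorem, $|\partial F_s(\Xi)|=0$ for some $s$. Take a $\sigma$-compact set of full measure disjoint from $\partial F_s(\Xi)$. The complement of its image under $\nabla F_s^*$ is a Borel $\mu_{F_s}$-null set containing $\Xi$. The functions $F_s$ are pairwise comparable, so (F2) and (F3) show that $\Xi$ is negligible for every $s$. ∎

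Three examples show the scope of Theorem 1.1.

**Example 4.1.** *An exceptional set is needed, even when all the quadratic forms exist.* Consider the convex function
$$f(x_1,x_2)=\max_{|s|\le1}\{sx_2+(1-s^2/2)x_1^2\}.$$
Here $\partial f(0)=\{0\}\times[-1,1]$. For $y=(0,s)$ with $|s|<1$, the quotient $\delta_t^2f[0,y;h]$ is at least $(2-s^2)h_1^2$, with equality when $h_2=tsh_1^2$. It is also at least $2t^{-1}(1-|s|)|h_2|$. Thus
$$f''[0,y;h]=(2-s^2)h_1^2+\psi_{\mathbb R\times\{0\}}(h),$$
which is not affine in $y$.

**Example 4.2.** *Relative boundary subgradients must be excluded.* The function $f(x)=|x|+x^2(10+\sin\log|x|)$, with $f(0)=0$, is convex on $\mathbb R$. The set $\{0\}$ is not $f$-negligible, and $f''[0,1;\cdot]$ does not exist.

**Example 4.3.** *The singular part can carry almost all subgradients.* Let $\theta'$ be an increasing homeomorphism of $\mathbb R$ with zero derivative almost everywhere, and put
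$$f(x)=\theta(x_1)+x_2^2+\max\{x_3+x_2^2,0\}.$$
The range of $\partial f$ is $\mathbb R^2\times[0,1]$. There is a null set $J\subset\mathbb R$ such that $\theta'(J)$ has full measure and $(\theta^*)''=0$ on $\theta'(J)$. Almost every subgradient is therefore attained on
$$\{x:x_1\in J,\ x_3=-x_2^2\},$$
which is an $\mathcal H^2$-null part of the stratum $\dim\partial f(x)=1$. At these points, for $0<y_3<1$,
$$f''[x,y;h]=2(1+y_3)h_2^2+\psi_L(h),\qquad L=\mathbb R\,(0,1,-2x_2).$$
The subspace $L$ is strictly smaller than the tangent plane of the stratum, and the dependence on $y$ is still affine.

## 5. Conclusions

At a single point, second-order epi-derivatives need only be concave in the subgradient. Outside a negligible set, and over the relative interior of the subdifferential, they have the structure found in smooth nonlinear programming: one subspace and one affine family of quadratic forms. This holds for every proper lower-semicontinuous function on $\mathbb R^n$. For a convex epigraph it reduces the corresponding family of second-order normal sets, at almost every point of continuity, to finitely many matrices.

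The proof is finite-dimensional, since it rests on volume estimates. It also gives no rates in the directions of $V^\perp\setminus L$, where the curvature is infinite. It would be interesting to know whether a suitable renormalisation produces an affine family of quadratic forms in those directions too.
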